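# Asymptotically Sharp Error Balls for Contracting Systems with a Mismatched Lévy Noise Model

Claude

*Autonomous unpublished manuscript*

## Summary

Han and Chung compare a contracting system under Lévy noise with its noise-free version and obtain an error ball which splits into a white noise term and a shot noise term. We determine how far this ball can be shrunk when the reference system is given a noise model of its own. We treat additive, centered, finite-measure Lévy noises of finite variance, and state-independent contraction metrics.

For contraction rate $\alpha$ and metric condition number $\chi$, a coupling argument bounds the steady-state mean-squared error by $\chi\mathcal D^2/(2\alpha)$. Here $\mathcal D^2$ is the sum of a transport cost between the Gaussian parts and a transport cost between the jump measures. Our main result is the converse: for every pair of such noises, this constant is exact as $\alpha\to0$, even if only the means of the two states are compared.

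In particular, in the high-intensity limit, replacing scalar shot noise by white noise of equal variance gives twice the worst-case squared error of ignoring it. This already happens for autonomous planar systems. For bounded jumps and the Euclidean metric, the replacement is uniformly accurate if and only if the Lipschitz constant of the drift is asymptotically negligible compared with the jump intensity.

## 1 Introduction

### 1.1 Motivation and Related Work

Contraction theory [1] turns a differential inequality into exponential convergence between trajectories. Under white noise the convergence is to an error ball, as shown by Pham 2009 [2] and, for state-dependent metrics, by Dani 2015 [3]. Han and Chung 2021 [4] treat shot noise and Lévy noise, conditionally on the number of jumps. They argue that impulsive disturbances need a theory of their own, and they point out that their error ball splits in the manner of the Lévy–Khintchine decomposition.

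The reference trajectory in [4] is noise-free. A designer usually has some model of the noise, and one expects a trajectory driven by that model to be a better reference. For instance, frequent small jumps are close in law to Brownian motion. Could the shot noise term be absorbed into the white noise term, so that only a mismatch in total variance is paid for? More generally, what is the smallest error ball that contraction guarantees when one Lévy noise is modeled by another?

Many upper bounds are available. Bouvrie 2019 [5] studies contracting diffusions in Wasserstein distance. Birrell 2026 [6] bounds the sensitivity of diffusions and their invariant laws to the coefficients. Gairing 2015 [7] and Breton 2024 [8] bound the distance between jump-diffusions with different characteristics. Gaussian replacement of small jumps is analyzed by Asmussen 2001 [9], Dereich 2011 [10] and Mariucci 2018 [11]. The last of these also gives lower bounds for the marginals of the noise itself.

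The closest work is Kang and Lim 2025 [12]. They identify the optimal Markovian coupling of two Lévy processes and study the associated metric, which is our $\mathcal D$ up to normalization. Its jump part is the distance of Figalli 2010 [13] and Guillen 2019 [14]. Lim and Ooi 2026 [15] consider the larger class of immersion couplings.

These optimality results concern the noises, under couplings that respect the flow of time. They do not show that a stable system responds differently to the two noises. Indeed, high-intensity shot noise stays a fixed $\mathcal D$-distance from the Brownian motion to which it converges in law. To our knowledge, no matching lower bound for the states of contracting systems was known for general pairs of noises.

### 1.2 Our Contributions

All results are for additive, centered, finite-measure Lévy noises of finite variance and for state-independent metrics.

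Our main result, Theorem 2, shows that the worst-case squared difference between the *mean* states under two noises in $\mathbb R^n$ is
$$(1+o(1))\,\frac{\chi}{2\alpha}\Big(\mathcal B^2(\Sigma_1,\Sigma_0)+\mathcal T^2(\nu_1,\nu_0)\Big),\qquad \alpha\to0 .$$
Here $\mathcal B$ compares the white noise covariances and $\mathcal T$ compares the jump measures. The direct sum is therefore exact in this limit. White noise in the model cannot compensate for missing jumps. Since means do not depend on a coupling, anticipating couplings do not help either.

The bound is approached by time-periodic systems of dimension $n+1$, and by autonomous systems of larger dimension. If the model noise is Gaussian, autonomous systems of dimension $n+1$ suffice. The construction places a solution of the dual transport problem in the drift, and a slow state variable plays the role of the time parameter of the transport.

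Theorem 3 shows how stiff a system must be to distinguish scalar shot noise with bounded jumps from white noise. It also shows that scalar systems cannot do so at high intensity.

### 1.3 Paper Organization

Section 2 collects notation and three auxiliary results. Section 3 states the problem and records the coupling upper bound. Section 4.1 proves the converse, and Section 4.2 treats systems of bounded stiffness. Section 5 works out two examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Terminology and Mathematical Notation

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. A coupling of two random objects is any joint law with the given marginals. The Wasserstein distance $\mathcal W(X,Y)$ is the minimum of $\|X-Y\|_2$ over couplings. By conditioning, any coupling of functions of two random objects extends to a coupling of the objects themselves.

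### 2.2 Lévy Noises and Their Distance

**Definition 1 (Lévy Noise).** A *Lévy noise* in $\mathbb R^n$ is a sum $L=G+J$ of independent processes. Here $G$ is a Brownian motion with covariance $t\Sigma$, and
$$J(t)=\sum_{j=1}^{N(t)}\xi_j-t\int\xi\,\nu(d\xi)$$
is a compensated compound Poisson process. Its jump measure $\nu$ on $\mathbb R^n\setminus\{0\}$ has finite mass $\lambda$, called the intensity, and a finite second moment. We call $L$ *shot noise* if $\Sigma=0$ and *white noise* if $\nu=0$.

The *power* of $L$ is $v=\operatorname{tr}\Sigma+\int|\xi|^2d\nu$. For deterministic scalar $g$ we have $\mathbb E|\int g\,dL|^2=v\int g^2$. We extend $L$ to negative times when convenient. Throughout, $L_1$ is the true noise and $L_0$ is the model noise.

**Definition 2 (Noise Distance, cf. [12–14]).** Take a positive $q\ge\lambda_1+\lambda_0$, and let $Y_i^q$ have law $\nu_i/q+(1-\lambda_i/q)\delta_0$. Set
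$$\mathcal B^2=\mathcal W^2(G_1(1),G_0(1)),\qquad \mathcal T^2=q\,\mathcal W^2(Y_1^q,Y_0^q),\qquad \mathcal D^2=\mathcal B^2+\mathcal T^2 .$$

The value of $\mathcal T$ does not depend on $q$. Indeed, $q$ times any coupling has mass at most $\lambda_1+\lambda_0$ outside $(0,0)$, so changing $q$ only changes the mass at $(0,0)$. If $\nu_0=0$, then $\mathcal T^2=\int|\xi|^2d\nu_1$.

### 2.3 Useful Results

We claim no novelty for the next three lemmas. The first is closely related to the duality theory of [12].

**Lemma 1 (Short-Time Distance).** $\liminf_{t\downarrow0}t^{-1}\mathcal W^2(L_1(t),L_0(t))\ge\mathcal D^2$.

*Proof.* For small $t$, choose a Bernoulli variable $b_i$ of mean $\lambda_it$, independent of the jump heights and of $G_i$, which equals $1$ whenever $N_i(t)\ge1$. Then $\|N_i(t)-b_i\|_2=O(t)$. Let $Y_i$ be $b_i$ times the first jump height. It has the law of $Y_i^{1/t}$, and $\|J_i(t)-Y_i\|_2=O(t)$. We may therefore replace $L_i(t)$ by $G_i(t)+Y_i$.

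Under any coupling, Hölder's inequality gives
$$|\mathbb E\langle G_1(t)-G_0(t),Y_1-Y_0\rangle|\le\|G_1(t)-G_0(t)\|_4\,\|Y_1-Y_0\|_{4/3}=O(t^{1/2}t^{3/4}).$$
The mean-squared difference of the two sums is thus at least $t\mathcal B^2+t\mathcal T^2-O(t^{5/4})$. ∎

Let $\mathcal H$ be the set of smooth functions $\phi(h,s)$ on $\mathbb R^m\times\mathbb R$ whose derivatives of every positive order are bounded and which satisfy
$$\partial_s\phi+\tfrac12|\nabla_h\phi|^2\le0. \tag{1}$$
This set is convex. The next lemma is the Hamilton–Jacobi form of Kantorovich duality [16, 17].

**Lemma 2 (Dual Transport Problem).** For square-integrable $X_1,X_0$ in $\mathbb R^m$,
$$\sup_{\phi\in\mathcal H}\big[\mathbb E\phi(X_1,1)-\mathbb E\phi(X_0,0)\big]\ge\tfrac12\mathcal W^2(X_1,X_0).$$

*Proof.* By Kantorovich duality [16, Theorem 5.10], the right side is the supremum of $\mathbb E\psi(X_1)-\mathbb Eg(X_0)$ over bounded continuous pairs with $\psi(h)-g(y)\le|h-y|^2/2$. Replacing $g(y)$ by $\sup_h[\psi(h)-|h-y|^2/2]$, we may assume that $g$ is bounded and Lipschitz, with constant $\Lambda$ say.

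Define
$$\phi(h,s)=\inf_y\Big[g(y)+\frac{|h-y|^2}{2s}\Big]\quad(s>0),\qquad \phi(h,s)=g(h)-\frac{\Lambda^2s}2\quad(s\le0).$$
By the Hopf–Lax theorem [18, Section 3.3], $\phi$ is Lipschitz and satisfies (1) with equality almost everywhere on $s>0$. Clearly (1) also holds almost everywhere on $s<0$. Moreover $\phi(\cdot,1)\ge\psi$. Mollifications of $\phi$ converge uniformly and belong to $\mathcal H$ by Jensen's inequality. ∎

**Lemma 3 (Strong Approximation).** Let $J$ be a scalar shot noise with bounded jumps and power $v>0$. There is a constant $C$ such that, for each $T\ge2$, some coupling with a standard Brownian motion $W$ satisfies
$$\Big\|\sup_{t\le T}|J(t)-\sqrt v\,W(t)|\Big\|_2\le C\log T .$$

*Proof.* The unit increments of $J$ are i.i.d. and centered, with exponential moments. The Komlós–Major–Tusnády theorem [19] gives a coupling with
$$\mathbb P\Big(\max_{j\le m}|J(j)-\sqrt v\,W(j)|>C_1\log m+u\Big)\le C_2e^{-u/C_3}\qquad(m\ge1,\ u>0).$$
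The oscillation of either process on a unit interval has an exponential tail. The largest of $\lceil T\rceil$ such oscillations therefore has $L^2$ norm $O(\log T)$. ∎

## 3 Problem Setup

### 3.1 System Dynamics and Assumptions

We compare two copies of one system, driven by the true noise and by the model noise:
$$dx_i=f(t,x_i)\,dt+B\,dL_i,\qquad x_i(0)=0,\qquad i\in\{0,1\}. \tag{2}$$
The matrix $B$ is constant with $|B|\le1$. The drift $f$ is $C^1$ and globally Lipschitz in $x$, uniformly in $t$. Since the noise is additive, (2) is solved path by path and makes sense under every coupling.

**Assumption 1 ($(\alpha,\chi)$-Contraction).** There is a $C^1$ symmetric matrix $M(t)$ with $I\preceq M(t)\preceq\chi I$ such that $F=\nabla_xf$ satisfies
$$\dot M+MF+F^TM\preceq-2\alpha M\quad\text{for all }(t,x).$$

Under this assumption, solutions driven by the same noise path approach each other at rate $\alpha$. Square-integrable initial states therefore do not affect any limit below.

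For bounded jumps of mean zero, (2) is an additive instance of the model in [4], and $L_0=0$ gives the nominal trajectory used there. Our expectations are not conditioned on the number of jumps.

### 3.2 Incremental Stability under Model Mismatch

**Definition 3 (Error and Bias).** For a system (2), define
$$\operatorname{Err}=\inf_{\text{couplings of }L_1,L_0}\ \limsup_{t\to\infty}\mathbb E|x_1(t)-x_0(t)|^2,\qquad \operatorname{Bias}=\liminf_{t\to\infty}|\mathbb Ex_1(t)-\mathbb Ex_0(t)|^2 .$$

Jensen's inequality gives $\operatorname{Bias}\le\operatorname{Err}$. Linear systems have zero bias. The following upper bound combines the argument of [2] with the coupling of [12].

**Theorem 1 (Coupling Bound).** Under Assumption 1, $\operatorname{Err}\le\chi\mathcal D^2/(2\alpha)$.

*Proof.* Let $(G_1,G_0)$ be a Brownian motion whose covariance is that of an optimal coupling of $G_1(1)$ and $G_0(1)$. Independently, generate both jump parts from one Poisson clock of rate $q$, with marks drawn from an optimal coupling of $Y_1^q$ and $Y_0^q$. Then $L_1-L_0$ is a Lévy noise of power $\mathcal D^2$.

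For $V=(x_1-x_0)^TM(x_1-x_0)$, Itô's formula and Assumption 1 give $\frac d{dt}\mathbb EV\le-2\alpha\mathbb EV+\chi\mathcal D^2$. Since $|x_1-x_0|^2\le V$, the claim follows. ∎

## 4 Converse Stochastic Contraction Theorems

### 4.1 Main Results

We first show how to convert a difference between two *laws* into a difference between two *means*, without losing contraction.

**Definition 4 (Filter and Score).** A *filter* is a linear system $dh=A(t)h\,dt+B_0\,dL$ with $|B_0|\le1$, together with a function $k(t)>0$ such that $A+A^T\preceq-2kI$. Both $A$ and $k$ are smooth and $\Delta$-periodic.

If $\Phi$ is the transition matrix, the steady-state response to $L_i$ is $\bar h_i(t)=\int_{-\infty}^t\Phi(t,r)B_0\,dL_i(r)$. The *score* of the filter is
$$\mathcal P=\frac1\Delta\int_0^\Delta2k(t)\,\mathcal W^2(\bar h_1(t),\bar h_0(t))\,dt .$$

**Lemma 4 (Rectifier).** Fix a filter, a number $0<p<\mathcal P$, and $\chi\ge1$. There are $\alpha_0,C>0$ with the following property. For every $0<\alpha\le\alpha_0$, one can append a noise-free scalar state $z$ to the filter so that the resulting system is smooth, $C$-Lipschitz and $(\alpha,\chi)$-contracting in a constant metric, and
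$$\limsup_{t\to\infty}\mathbb E\Big|z_1(t)-\sqrt{\tfrac{\chi p}{2\alpha}}\Big|^2\le C,\qquad\limsup_{t\to\infty}\mathbb E|z_0(t)|^2\le C. \tag{3}$$
The system is $\Delta$-periodic. It is autonomous if $A$ and $k$ are constant.

*Proof.* It suffices to treat $\chi=1$. The general case follows by replacing $z$ with $\sqrt\chi\,z$ and using $M=\operatorname{diag}(\chi I,1)$.

*Step 1: the nonlinearity.* The law of $\bar h_i(t)$ is periodic and $\mathcal W$-continuous in $t$. A function in $\mathcal H$ which achieves the bound of Lemma 2 within $\varepsilon$ at one time therefore achieves it within $2\varepsilon$ at nearby times.

Take a finite smooth partition of unity on $\mathbb R/\Delta\mathbb Z$. Since $\mathcal H$ is convex, we obtain a smooth periodic $\phi(t,h,s)$ with $\phi(t,\cdot,\cdot)\in\mathcal H$ and
$$a:=\frac1\Delta\int_0^\Delta2k(t)\big[\mathbb E\phi(t,\bar h_1(t),1)-\mathbb E\phi(t,\bar h_0(t),0)\big]dt>\frac p2 .$$
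In the autonomous case a single function in $\mathcal H$ suffices. Put
$$c=\frac p{2a}\in(0,1),\qquad w=2ck(t)\phi,\qquad \bar w_i=\frac1\Delta\int_0^\Delta\mathbb E\,w(t,\bar h_i(t),i)\,dt .$$
By the choice of $c$ and by (1),
$$\bar w_1-\bar w_0=\frac p2,\qquad \partial_sw+\frac{|\nabla_hw|^2}{4ck}\le0. \tag{4}$$
Let $\Lambda$ be a Lipschitz constant of $w$ in $(h,s)$, and let $k_*=\min k$. None of these objects depends on $\alpha$.

*Step 2: contraction.* Set $\alpha_0=(1-c)k_*$ and $R=\sqrt{p/(2\alpha)}$. Append the equation
$$\dot z=-\alpha z+\frac1R\Big(w\big(t,h,\tfrac zR\big)-\bar w_0\Big). \tag{5}$$
For a displacement $\delta x=(\delta h,\delta z)$, Young's inequality and (4) give
$$\begin{aligned}\delta x^TF\delta x&\le-k|\delta h|^2-\alpha\,\delta z^2+\frac{\delta z}R\langle\nabla_hw,\delta h\rangle+\frac{\delta z^2}{R^2}\partial_sw\\&\le-(1-c)k|\delta h|^2-\alpha\,\delta z^2+\frac{\delta z^2}{R^2}\Big(\frac{|\nabla_hw|^2}{4ck}+\partial_sw\Big)\le-\alpha|\delta x|^2 .\end{aligned}$$
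Since $R\ge\sqrt{p/(2\alpha_0)}$, the Jacobian is bounded uniformly in $\alpha\le\alpha_0$.

*Step 3: the location of $z_i$.* By contraction we may start the $i$th copy at $(\bar h_i(0),iR)$. Let
$$y=z_i-iR,\qquad g(t)=w(t,\bar h_i(t),i)-\bar w_i .$$
Since $\alpha R^2=\bar w_1-\bar w_0$ and $-\Lambda\le\partial_sw\le0$, equation (5) becomes
$$\dot y=-(\alpha+q(t))\,y+\frac{g(t)}R,\qquad 0\le q(t)\le\frac\Lambda{R^2}=\frac{2\Lambda\alpha}p, \tag{6}$$
where $q$ is a random difference quotient. We compare $y$ with
$$u(t)=\frac1R\int_0^te^{-\alpha(t-r)}g(r)\,dr .$$
Below, $C$ denotes constants independent of $\alpha$ and $t$.

The function $\mathbb Eg$ is periodic with average zero, so its primitive is bounded. Integration by parts gives $|\mathbb Eu(t)|\le C/R$.

For $r\le t$ we have $\bar h_i(t)=\Phi(t,r)\bar h_i(r)+Z$, where $Z$ is independent of $\bar h_i(r)$ and $|\Phi(t,r)|\le e^{-k_*(t-r)}$. Replacing $\bar h_i(t)$ by $Z$ changes $g(t)$ by at most $Ce^{-k_*(t-r)}$ in $L^2$. Hence $|\operatorname{Cov}(g(r),g(t))|\le Ce^{-k_*(t-r)}$, and
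$$\operatorname{Var}u(t)\le\frac C{\alpha R^2}=\frac{2C}p .$$
Thus $\sup_t\|u(t)\|_2$ is bounded uniformly in $\alpha$.

Finally, (6) gives $\frac d{dt}(y-u)=-(\alpha+q)(y-u)-qu$, with $y(0)=u(0)=0$. Therefore
$$|y(t)-u(t)|\le\frac{2\Lambda\alpha}p\int_0^te^{-\alpha(t-r)}|u(r)|\,dr .$$
Minkowski's inequality yields $\|y(t)\|_2\le(1+2\Lambda/p)\sup_r\|u(r)\|_2$, which proves (3). ∎

**Remark 1.** The conversion of zero-mean noise into drift is familiar from Brownian motors [20]. Here the contraction condition for (5) reduces to the Hamilton–Jacobi constraint (1), with $z/R$ as the time variable. This is why no constant is lost.

It remains to find filters whose score approaches $\mathcal D^2$.

**Theorem 2 (Lévy Noise Converse Theorem).** Let $L_1,L_0$ be Lévy noises in $\mathbb R^n$, let $\chi\ge1$, and let $0<p<\mathcal D^2$. There are $\alpha_0,C>0$ such that, for every $0<\alpha\le\alpha_0$, each of the following classes contains a smooth, $C$-Lipschitz, $(\alpha,\chi)$-contracting system whose last coordinate satisfies (3):

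- (a) time-periodic systems of dimension $n+1$;
- (b) autonomous systems of finite dimension, where the dimension can be taken independent of $\alpha$;
- (c) autonomous systems of dimension $n+1$, provided that $\nu_0=0$.

Consequently, with suprema over the $(\alpha,\chi)$-contracting systems of any one of these classes,
$$\lim_{\alpha\downarrow0}2\alpha\sup\operatorname{Bias}=\lim_{\alpha\downarrow0}2\alpha\sup\operatorname{Err}=\chi\,(\mathcal B^2+\mathcal T^2). \tag{7}$$

*Proof.* Property (3) gives $\sqrt{\operatorname{Bias}}\ge\sqrt{\chi p/(2\alpha)}-2\sqrt C$. Letting $\alpha\downarrow0$ and then $p\uparrow\mathcal D^2$, and using Theorem 1, we obtain (7). By Lemma 4, it suffices to exhibit a suitable filter with $\mathcal P>p$ in each case.

*(a) Integrate and reset.* By Lemma 1, fix $\Delta$ such that $\omega=\mathcal W(L_1(\Delta),L_0(\Delta))$ satisfies $\omega^2>p\Delta$. Let $0<\varepsilon<1/2$ and $\delta=\varepsilon^4\Delta$. Choose a smooth, positive, $\Delta$-periodic $k$ such that $\rho(t)=\exp(-\int_0^tk)$ satisfies
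$$\rho(\Delta-\delta)=1-\varepsilon,\qquad\rho(\Delta)=\varepsilon .$$
Take $A=-kI$ and $B_0=I$. Then
$$\bar h_i(t)=\rho(t)\big(\bar h_i(0)+S_i(t)\big),\qquad S_i(t)=\int_0^t\rho^{-1}\,dL_i .$$
For $t\in[\Delta-\delta,\Delta]$,
$$\|S_i(t)-L_i(\Delta)\|_2^2=v_i\int_0^\Delta\big(\rho(r)^{-1}\mathbf 1_{r\le t}-1\big)^2dr\le v_i(4\varepsilon^2\Delta+\varepsilon^{-2}\delta)=5v_i\varepsilon^2\Delta .$$
Periodicity gives $\|\bar h_i(0)\|_2\le\varepsilon(\|\bar h_i(0)\|_2+\|S_i(\Delta)\|_2)$, so $\|\bar h_i(0)\|_2=O(\varepsilon)$.

Hence $\mathcal W(\bar h_1(t),\bar h_0(t))\ge\rho(t)(\omega-O(\varepsilon))$ on $[\Delta-\delta,\Delta]$. Since $2k\rho^2=-(\rho^2)'$,
$$\mathcal P\ge\frac{(1-\varepsilon)^2-\varepsilon^2}\Delta\,(\omega-O(\varepsilon))^2>p$$
for small $\varepsilon$.

*(b) A ladder which records the recent noise path.* We use a Laguerre network, a classical realization of fading memory (see [21] for a recent use). For a constant $k$, take states $h^0,\dots,h^{\ell-1}\in\mathbb R^n$ with
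$$dh^j=-2k(h^0+\dots+h^j)\,dt+\mathbf 1_{j=0}\,dL .$$
Then $A+A^T=-2k(I+\mathbf 1\mathbf 1^T)\otimes I_n\preceq-2kI$, so this is a filter.

The Laguerre polynomials $P_j$ form an orthonormal basis of $L^2([0,\infty),e^{-u}du)$, with $P_0=1$ and $P_j'=-\sum_{l<j}P_l$. Put
$$\pi(dr)=2ke^{-2kr}dr,\qquad g_j(r)=\int_r^\infty P_j(2k\tau)\,\pi(d\tau).$$
Then $g_j(0)=\mathbf 1_{j=0}$ and
$$\sum_{l\le j}g_l(r)=\int_{2kr}^\infty(P_j-P_j')e^{-u}\,du=P_j(2kr)e^{-2kr}=-\frac{g_j'(r)}{2k}.$$
So $(g_j)$ is the impulse response of the filter. By time reversal and integration by parts, $\bar h_i$ has the law of the vector with entries
$$\int_0^\infty g_j\,dL_i=\int_0^\infty L_i(r)P_j(2kr)\,\pi(dr),\qquad 0\le j<\ell .$$

These are the first $\ell$ coefficients of the path $L_i$ in $L^2(\pi;\mathbb R^n)$. The mean-squared norm of that path is $v_i/(2k)$. By scaling, the $j$th coefficient has mean square $v_i\int g_j^2=c_jv_i/(2k)$, where $c_j$ depends only on $j$. Parseval's identity gives $\sum_jc_j=1$, so $\tau_\ell=\sum_{j\ge\ell}c_j\to0$.

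Extend any coupling of $\bar h_1,\bar h_0$ to the paths and apply the triangle inequality. This gives
$$\sqrt{\mathcal P}\ge\Big(2k\int_0^\infty\mathcal W^2(L_1(r),L_0(r))\,\pi(dr)\Big)^{1/2}-\sqrt{\tau_\ell}\,(\sqrt{v_1}+\sqrt{v_0}).$$
Substitute $u=2kr$. By Lemma 1, Fatou's lemma and $\int_0^\infty ue^{-u}du=1$, the first term has lower limit at least $\mathcal D$ as $k\to\infty$. Hence $\mathcal P>p$ for large $k$ and $\ell$.

*(c) A first-order filter.* Let $\nu_0=0$. Take $A=-kI$ with $k$ constant, and $B_0=I$. Then $\bar h_0=U_0$ and $\bar h_1=U_1+Z$, where $U_i$ is centered Gaussian with covariance $\Sigma_i/(2k)$ and $Z$ has the law of $\int_0^\infty e^{-kr}dJ_1$. We have
$$\|Z\|_2^2=\frac{\mathcal T^2}{2k},\qquad\|Z\|_1\le\frac2k\int|\xi|\,d\nu_1,\qquad\|Z\|_{4/3}\le(\|Z\|_1\|Z\|_2)^{1/2}=O(k^{-3/4}).$$
Under any coupling,
$$|\mathbb E\langle U_1-U_0,Z\rangle|\le\|U_1-U_0\|_4\|Z\|_{4/3}=O(k^{-5/4}).$$
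Thus $\mathcal P\ge\mathcal B^2+\mathcal T^2-O(k^{-1/4})$, which exceeds $p$ for large $k$. ∎

The limit of slow contraction can be exchanged for a limit of frequent small jumps.

**Corollary 1 (High-Intensity Limit).** Fix $\alpha>0$ and $\chi\ge1$, and replace each noise by $L_i^\kappa(t)=\kappa^{-1/2}L_i(\kappa t)$. In each class of Theorem 2, both $\sup\operatorname{Bias}$ and $\sup\operatorname{Err}$ tend to $\chi\mathcal D^2/(2\alpha)$ as $\kappa\to\infty$.

*Proof.* The rescaling leaves $\mathcal D$ unchanged, so Theorem 1 gives the upper bound. For large $\kappa$, take $f$ from Theorem 2 with rate $\alpha/\kappa$. The process $\kappa^{-1/2}x_i(\kappa t)$ solves (2) with noise $L_i^\kappa$ and drift $\sqrt\kappa f(\kappa t,\sqrt\kappa\,x)$. This drift is $(\alpha,\chi)$-contracting, and (3) holds with $C/\kappa$ in place of $C$. ∎

**Remark 2.** Let $L_1$ be scalar shot noise of power $\gamma^2$. Then $L_1^\kappa$ converges in law to $\gamma W$. Yet the model $L_0=\gamma W$ has $\mathcal D^2=2\gamma^2$, whereas the model $L_0=0$ has $\mathcal D^2=\gamma^2$. Over autonomous planar systems, the diffusion approximation therefore has twice the limiting worst-case squared error of the nominal trajectory. The extremal systems depend on $\kappa$ and have Lipschitz constant $O(\kappa)$.

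### 4.2 For Systems of Bounded Stiffness

We now show that both the stiffness and the second dimension in Remark 2 are needed.

Fix a scalar shot noise $J$ of intensity $1$ whose jump height $\zeta$ satisfies $0<|\zeta|\le1$, and write $m_j=\mathbb E\zeta^j$. In this section,
$$L_1(t)=\eta J(\lambda t),\qquad L_0=\gamma W,\qquad\gamma^2=\lambda\eta^2m_2,\qquad\chi=1 .$$
We call $f$ *$K$-cocoercive* if
$$|f(t,x)-f(t,y)|^2\le-K\langle f(t,x)-f(t,y),x-y\rangle\quad\text{for all }t,x,y.$$
This implies that $f$ is $K$-Lipschitz. It holds for $f=-\nabla U$ whenever $0\preceq\nabla^2U\preceq KI$.

**Theorem 3 (Stiffness Threshold).** Consider $(\alpha,1)$-contracting systems. In (a)–(c), suppose that $\theta=K/\lambda\le1/2$. The constants and the function $c(\cdot)$ below depend only on the law of $\zeta$.

- (a) Every $K$-Lipschitz system satisfies $\operatorname{Err}\le C(\gamma^2/\alpha)\sqrt\theta\log(1/\theta)$.
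- (b) Every $K$-cocoercive system satisfies $\operatorname{Err}\le C(\gamma^2/\alpha)\,\theta\log^2(1/\theta)$.
- (c) If $K\ge12\alpha$, some autonomous planar $K$-cocoercive system has $\operatorname{Bias}=c(\theta)\gamma^2/\alpha$ with $c(\theta)>0$. If $m_3\ne0$, then $c(\theta)\ge\theta/C$.
- (d) If $\lambda\ge2\alpha$, every scalar system satisfies $\operatorname{Err}\le C\eta^2\log^2(\lambda/\alpha)$, whatever its Lipschitz constant.

*Proof of (a) and (b).* Note that $\alpha\le K$. Divide time into blocks of length $T=1/K$. Couple the noise increments on each block by Lemma 3, independently across blocks.

Work in one block, with time measured from its start. The increment $D(t)$ of $L_1-L_0$ is centered and independent of the states at the start of the block. It satisfies
$$\Big\|\sup_{t\le T}|D(t)|\Big\|_2\le\varepsilon:=C\eta\log(1/\theta).$$
Let $\mathbf e=x_1-x_0$ and $g=f(t,x_1)-f(t,x_0)$. Fix $\tau\le T$, and for $t\le\tau$ put
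$$Y(t)=B(D(\tau)-D(t)),\qquad Z=\mathbf e+Y .$$
Then $Z$ is absolutely continuous, with $\dot Z=g$ and $Z(\tau)=\mathbf e(\tau)$. Moreover $\|Y(t)\|_2\le2\varepsilon$ and $\mathbb E|Z(0)|^2\le\mathbb E|\mathbf e(0)|^2+\varepsilon^2$.

Contraction gives $\langle g,\mathbf e\rangle\le-\alpha|\mathbf e|^2\le-\frac\alpha2|Z|^2+\alpha|Y|^2$. Hence
$$\frac d{dt}|Z|^2\le-\frac\alpha2|Z|^2+\alpha|Y|^2+Q,\qquad Q=\langle g,\mathbf e\rangle+2\langle g,Y\rangle .$$
Suppose that $\mathbb EQ\le\beta$ for some $\beta\ge0$. Then
$$\mathbb E|\mathbf e(\tau)|^2\le e^{-\alpha\tau/2}\,\mathbb E|\mathbf e(0)|^2+5\varepsilon^2+\beta/K .$$
Iterating over blocks, with $1-e^{-\alpha T/2}\ge\alpha T/4$, yields
$$\operatorname{Err}\le\frac5\alpha(5K\varepsilon^2+\beta). \tag{8}$$

In case (b), $Q\le-|g|^2/K+2|g||Y|\le K|Y|^2$. We may take $\beta=4K\varepsilon^2$, and (8) gives the claim.

In case (a), let $\bar g$ be the value of $g$ along the two noise-free trajectories issued from the states at the start of the block. By independence, $\mathbb E\langle\bar g,Y\rangle=0$. By Grönwall's and Doob's inequalities, each $x_i$ is within $6\gamma\sqrt T$ of its noise-free trajectory in $L^2$. Thus $\|g-\bar g\|_2\le12\gamma\sqrt K$.

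Since $\langle g,\mathbf e\rangle\le0$, we may take $\beta=48\gamma\sqrt K\,\varepsilon$. The claim follows from (8) and the boundedness of $\sqrt\theta\log(1/\theta)$.

*Proof of (c).* We use a trigonometric test function, as in the marginal bounds of [11]. Let $k=K/6\ge2\alpha$ and $\sigma=\eta\sqrt{\lambda/k}$, and consider
$$dh=-kh\,dt+dL,\qquad\dot z=-2\alpha z+\sqrt{2\alpha k}\,\sigma\cos(h/\sigma-\vartheta). \tag{9}$$
With $S=k\,\delta h^2+2\alpha\,\delta z^2$, its Jacobian satisfies
$$-\delta x^TF\delta x\ge S/2\ge\alpha|\delta x|^2,\qquad|F\delta x|^2\le3kS. \tag{10}$$
Integrating along line segments shows that (9) is $(\alpha,1)$-contracting and $6k$-cocoercive.

Let $\varphi_i=\mathbb E\exp(\mathrm i\bar h_i/\sigma)$ and choose $\vartheta=\arg(\varphi_1-\varphi_0)$. Taking expectations in (9) gives
$$\operatorname{Bias}=\frac{k\sigma^2}{2\alpha}|\varphi_1-\varphi_0|^2=c(\theta)\frac{\gamma^2}\alpha,\qquad c(\theta)=\frac{|\varphi_1-\varphi_0|^2}{2m_2}.$$
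With $b=\sqrt{\theta/6}$, the Lévy–Khintchine formula yields
$$\varphi_0=e^{-m_2/4},\qquad\varphi_1=\exp\Big(b^{-2}\int_0^1\mathbb E\big[e^{\mathrm ibu\zeta}-1-\mathrm ibu\zeta\big]\frac{du}u\Big).$$
Since $\cos y-1>-y^2/2$ for $y\ne0$, we have $|\varphi_1|>\varphi_0$. Thus $c$ is positive and continuous on $(0,1/2]$.

The exponent of $\varphi_1$ equals $-m_2/4-\mathrm ibm_3/18+O(b^2)$. If $m_3\ne0$, then $c(\theta)/\theta$ has a positive limit at $0$, and so it is bounded below on $(0,1/2]$.

*Proof of (d).* Use the same coupling with blocks of length $1/\alpha$, so that $\varepsilon=C\eta\log(\lambda/\alpha)$. In one dimension, $g=-q(t)\mathbf e$ with $q\ge\alpha$. Hence, path by path,
$$\mathbf e(t)=B\int_0^t\Psi(r)\,d(L_1-L_0)(r),\qquad\Psi(r)=\exp\Big(-\int_r^tq\Big)\le e^{-\alpha(t-r)},$$
where the integral is defined by parts. Since $\Psi$ is increasing, a full or partial block ending at time $r$ contributes at most $2e^{-\alpha(t-r)}\sup|D|$. Summing over blocks gives $\|\mathbf e(t)\|_2\le6\varepsilon$. ∎

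**Remark 3.** Fix $\alpha$ and $\gamma$, and let $\lambda\to\infty$ with $K=K(\lambda)\ge\alpha$. By (a) and (c), the worst-case error over $K$-Lipschitz systems tends to zero if and only if $K/\lambda\to0$. For cocoercive systems with $m_3\ne0$ and $12\alpha\le K\le\lambda/2$, parts (b) and (c) determine its order as $K\eta^2/\alpha$, up to a factor $\log^2(\lambda/K)$. In that range, a white noise reference replaces the intensity $\lambda$ in the nominal error ball by the stiffness $K$.

## 5 Analytical Examples

### 5.1 Choosing a Noise Model

Let $L_i$ be scalar, with white noise coefficient $\gamma_i\ge0$ and equally likely jumps $\pm\eta_i$ at intensity $\lambda_i$. At most $\min(\lambda_1,\lambda_0)$ units of jump mass can be paired, and it is optimal to pair equal signs. Therefore
$$\mathcal D^2=(\gamma_1-\gamma_0)^2+\lambda_1\eta_1^2+\lambda_0\eta_0^2-2\min(\lambda_1,\lambda_0)\,\eta_1\eta_0 .$$
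For a true noise consisting only of jumps $\pm\eta$ at intensity $\lambda$, the constant in (7) is as follows.

| Model noise | $\mathcal D^2/(\lambda\eta^2)$ |
|---|---|
| None (nominal trajectory) | $1$ |
| White noise of equal power | $2$ |
| Correct intensity, jumps $\pm(1+\varepsilon)\eta$ | $\varepsilon^2$ |
| Correct jumps, intensity $(1+\varepsilon)\lambda$ | $\lvert\varepsilon\rvert$ |
| Intensity $\lambda_0\le\lambda$, equal power | $2(1-\sqrt{\lambda_0/\lambda})$ |

A 1% error in the jump height leaves a worst-case ball with 1% of the nominal radius. A 1% error in the intensity leaves 10% of that radius. Theorem 2 shows that this square-root sensitivity is realized by actual systems.

### 5.2 The Direct Sum Does Not Hold System by System

Formula (7) describes the worst case over a class. For a single system, the errors caused by the two parts of the noise need not add, even up to a constant factor.

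Let $G$ and $J$ be independent, nonzero, scalar white and shot noises. Put $\psi(h)=\frac13(1-\cos h^1)(1-\cos h^2)$ for $h=(h^1,h^2)$, and consider
$$dh=-h\,dt+(dG,dJ)^T,\qquad\dot z=-2\alpha z+\sqrt{2\alpha}\,\psi(h),\qquad\alpha\le\tfrac12 .$$
Since $|\nabla\psi|\le1$, the first estimate in (10) applies with $k=1$. The system is thus $(\alpha,1)$-contracting, and its nominal trajectory is the origin.

If either noise is switched off, then $z\equiv0$ and the mean-squared error is bounded independently of $\alpha$. With both noises present, $\mathbb Ez(t)\to\mathbb E\psi(\bar h)/\sqrt{2\alpha}$. The coordinates of $\bar h$ are independent, and each has a characteristic function of modulus less than one at frequency $1$. Hence $\mathbb E\psi(\bar h)>0$, and the error is of order $1/\alpha$.

## 6 Conclusion

For additive, centered, finite-measure Lévy noises of finite variance and state-independent metrics, the worst-case cost of a mismatched noise model is asymptotic to $\chi(\mathcal B^2+\mathcal T^2)/(2\alpha)$ as $\alpha\to0$. The separation into white and shot noise terms observed by Han and Chung therefore cannot be removed under a contraction hypothesis alone. For scalar bounded jumps and the Euclidean metric, Theorem 3 identifies the additional hypothesis which allows the shot noise to be treated as white: the dynamics must be slow compared with the jump intensity.

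Two questions remain open here. We do not know whether autonomous systems of dimension $n+1$ attain (7) for all pairs of noises which both have jumps. We also do not know whether the factor $\sqrt\theta$ in Theorem 3(a) can be improved to $\theta$ without cocoercivity.
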